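# Why Only $u^m$ and $u\cdot\log(u)$ Make Fuzzy Clustering Unbiased: A Characterization for Distance-Based Data with Regular Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functions $u^m$ and $u\cdot\log(u)$ are reported to work best in fuzzy clustering, and this has been explained by postulating an invariance. We derive them instead from the requirement that clustering return the correct answer. We allow all bounded finite-variance densities on $\mathbb R^d$, $d\ge2$, that are symmetric functions of the distances to the true centers and ignore infinitely remote centers. We assume a regularity condition on the tails, which always holds when they decay exponentially. We prove that if the true centers are a fixed point of a method, for every number of clusters and almost every position of the centers, then it is a power method or the entropy method. The density is then determined as well, and the true centers are the unique global minimizer of the expected objective function. The tail condition can be dropped if the method must handle clusters of arbitrary known widths, or if its update exponentially damps remote objects.

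**Keywords:** fuzzy clustering, fuzzifier, asymptotic bias, characterization theorem

## 1 Formulation of the Problem

**Fuzzy clustering: a brief reminder.** We are given objects $x\in\mathbb R^d$. We look for centers $t_1,\dots,t_c$ and degrees $u_{xi}\ge0$, with $\sum_i u_{xi}=1$, that minimize
$$\sum_{x,i}\bigl(A(u_{xi})J_{xi}+B(u_{xi})\bigr),\qquad J_{xi}=|x-t_i|^2 .$$
The usual algorithm alternates between finding the best degrees for the current centers and updating the centers by
$$t_i\leftarrow\frac{\sum_x A(u_{xi})\,x}{\sum_x A(u_{xi})}.\tag{1}$$

Many pairs $(A,B)$ have been proposed. They include k-means $(u,0)$, fuzzy c-means $(u^m,0)$ [2], entropy and quadratic regularization [12], Tsallis regularization [7, 11], and polynomial fuzzifiers [8].

**An empirical fact and its existing explanation.** Kosheleva, Kreinovich, and Kanzawa [10] report that the most effective pairs are built from $u^m$ and $u\cdot\log(u)$. To explain this, they require that comparisons between clusterings be unaffected when all degrees are multiplied by a constant. They prove that, up to equivalence, the non-trivial pairs with this *normalization-invariance* are $(u^m,\gamma u^m)$ with $m\ne1$ and $(u,\gamma u\log u)$.

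**The remaining problem.** Invariance says nothing about whether a method finds the clusters that are really there. So it leaves open whether some other pair could find them equally well, at least on data that suit this pair.

**What is known.** Earlier work treats particular methods. Crisp assignment is asymptotically biased when clusters overlap [4]. The entropy method is the EM algorithm for a Gaussian mixture [5]. After the degrees are eliminated, the power and entropy objectives become quasi-arithmetic means of the squared distances [13].

The closest work is that of Komori and Eguchi [9], who use such means and describe a distribution under which the corresponding methods are consistent. We are not aware of a converse showing that no other method can be consistent.

**What we do in this paper.** We prove such a converse, Proposition 2, for distance-based densities with finite variance and regular tails in any fixed dimension $d\ge2$. We assume no invariance, convexity, or differentiability of $A$ and $B$, and no parametric form of the density. The resulting methods are those of [10], with restrictions on the parameters. Proposition 3 gives two variants that need no regularity of the tails.

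## 2 Our Explanation

**Main idea: let each method choose its own data.** Testing all methods on one kind of data, such as Gaussian mixtures, would favor the method designed for it. We therefore let the data model be chosen after the method. The main restriction is that the density at a point depends only on the information that the method itself uses, namely the distances to the centers. We then ask that, on a large sample, the algorithm not move away from the true centers when started there.

**Definition 1.**

- *A* method *is a pair $(A,B)$ of continuous functions on $[0,1]$, where $A$ is strictly increasing and $A(0)=0$.*
- *As in [10], it is* equivalent *to each method $(aA,\;aB+b_0+b_1u)$ with $a>0$.*
- *For $J\in[0,\infty)^c$, we put*
$$\Phi_c(J)=\min\Bigl\{\sum_{i=1}^c\bigl(A(u_i)J_i+B(u_i)\bigr):\ u_i\ge0,\ \sum_i u_i=1\Bigr\},$$
*and we denote by $u(J)$ a Borel choice of a minimizer.*

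*Comment.* The function $\Phi_c$ is Lipschitz, hence differentiable almost everywhere (a.e.). At each interior point of differentiability, every minimizer satisfies
$$\partial\Phi_c/\partial J_i=A(u_i).\tag{2}$$
So the minimizer is unique for a.e. $J$.

Write $J(x,t)=(|x-t_1|^2,\dots,|x-t_c|^2)$. For fixed $x$, the preimage of a null set under $t\mapsto J(x,t)$ is a null set. Thus a property that holds for a.e. $J$ holds, for a.e. $t$, at a.e. $x$. We use this without further mention.

**Definition 2.** *A* data model *is a sequence of symmetric Borel functions $P_c:[0,\infty)^c\to[0,\infty)$, $c=1,2,\dots$, such that:*

- *for every $t$, the function $p_t(x)=P_c(J(x,t))$ is not a.e. zero;*
- *$P_c(J_1,\dots,J_c)\to P_{c-1}(J_1,\dots,J_{c-1})$ as $J_c\to\infty$, for $c\ge2$;*
- *$P_c(J)\le f_c(\min_jJ_j)$ for a bounded non-increasing $f_c$ with $\int_{\mathbb R^d}f_c(|x|^2)\,dx<\infty$.*

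*The model has* finite variance *if we can take $\int|x|^2f_c(|x|^2)\,dx<\infty$ for each $c$. It has* light tails *if we can take $f_c(r^2)=C_ce^{-\varepsilon_cr}$ with $\varepsilon_c>0$.*

*Comment.* When the true centers are $t$, the density of the objects is proportional to $p_t$. The definition covers equal-weight mixtures, $P_c=\sum_jP_1(J_j)$, and fuzzy unions such as $P_c=\max_jP_1(J_j)$. It also allows arbitrary interactions among any number of clusters.

**Definition 3.** *Let a data model have finite variance.*

- *A method is* unbiased *for it if, for every $c$, a.e. $t$, and every $i$,*
$$\int_{\mathbb R^d}(x-t_i)\,A\bigl(u_i(J(x,t))\bigr)\,p_t(x)\,dx=0.\tag{3}$$
- *A method is* exact *for it if, for every $c$ and a.e. $t$, the global minimizers of*
$$L_t(s)=\int_{\mathbb R^d}\Phi_c(J(x,s))\,p_t(x)\,dx$$
*are precisely the permutations of $t$.*

*Comment.* Equation (3) says that the true centers are a fixed point of the large-sample limit of (1). Up to a constant factor, $L_t(s)$ is the expected objective function at the candidate centers $s$.

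**Definition 4.** *For a method and a data model, put $W_c(J)=A(u_1(J))P_c(J)$. They have* regular tails *if, for every $c\ge3$ and $J^0\in(0,\infty)^c$, there are a neighborhood $N\subset\mathbb C^c$ of $J^0$ and constants $K,\varepsilon>0$ with the following property. For all large $\lambda$, some holomorphic function $F_\lambda$ on $N$ satisfies $|F_\lambda|\le\lambda^K$ and*
$$|W_c(\lambda^2J)-F_\lambda(J)|\le e^{-\varepsilon\lambda}\quad\text{for a.e. }J\in N\cap(0,\infty)^c .$$

*Comment.* This condition concerns only objects that are far from all the centers. For a model with light tails, it holds for *every* method, with $F_\lambda=0$.

It also allows heavy tails. For example, take a mixture of Student densities, and let $A$ and $B$ be real-analytic on $(0,1)$ with $A''>0$ and $A'(0+)=0$. Then $\sum_iA(u_i)J_i^0$ has a unique minimizer, which is interior and non-degenerate. By the implicit function theorem, $u(\lambda^2J)$ is analytic in $(J,\lambda^{-2})$ near $(J^0,0)$, so the tails are regular.

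**Definition 5.** *For $m>0$ and $\gamma>0$, the* standard pair *consists of the method in the following table and the functions $P_c=S^m$, where $S=\sum_jh(J_j)$.*

| | $A(u)$ | $B(u)$ | $h(J)$ |
|---|---|---|---|
| $m>1$ | $u^m$ | $\gamma u^m$ | $(\gamma+J)^{-1/(m-1)}$ |
| $m=1$ | $u$ | $\gamma u\log u$ | $e^{-J/\gamma}$ |
| $0<m<1$ | $u^m$ | $-\gamma u^m$ | $\max(\gamma-J,0)^{1/(1-m)}$ |

*Comment.* In the three rows, a single cluster has a Student, a Gaussian, and a compactly supported shape, respectively.

We first check that standard pairs give the correct answer. This is the easy direction. Its consistency statement is essentially known for $m\ge1$ [5, 9], and we include a proof for completeness.

**Proposition 1.** *Let $d\ge2$. For a standard pair, $u_i=h(J_i)/S$ whenever $S>0$, and*
$$A(u_i(J))P_c(J)=h(J_i)^m\quad\text{for all }J.\tag{4}$$
*The functions $P_c$ form a data model if and only if $(d-2)m<d$. This model has finite variance if and only if $m<1+2/d$. In the latter case, the tails are regular and the method is exact.*

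**Proof of Proposition 1.** In the three rows, let $\psi(S)$ be $S^{1-m}$, $-\gamma\log S$, and $-S^{1-m}$, respectively. This function is strictly convex, and $\psi'(S)=-\kappa S^{-m}$ with $\kappa>0$. Put $h_i=h(J_i)$. Direct substitution and Jensen's inequality give
$$\sum_i\bigl(A(u_i)J_i+B(u_i)\bigr)\ \ge\sum_{i:\,u_i>0}u_i\,\psi(h_i/u_i)\ \ge\ \psi\Bigl(\sum_{i:\,u_i>0}h_i\Bigr)\ \ge\ \psi(S).$$
For $S>0$, all three inequalities are equalities exactly when $u_i=h_i/S$ for all $i$. This proves (4). It also shows that $\Phi_c\ge\psi(S)$, with equality when $S>0$.

We have $P_1=h^m$, and we can take $f_c=(ch)^m$. For $m\le1$ the tails are light. For $m>1$, the function $h(r^2)^m$ decays like $r^{-2m/(m-1)}$, which gives both conditions on $m$. In this case Definition 4 holds with $F_\lambda(J)=(\gamma+\lambda^2J_1)^{-m/(m-1)}$.

Now let $m<1+2/d$, so that $h(|x|^2)$ is integrable. Put $S_t(x)=\sum_jh(|x-t_j|^2)$. By convexity of $\psi$,
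$$p_t(x)\bigl(\Phi_c(J(x,s))-\Phi_c(J(x,t))\bigr)\ge\kappa\bigl(S_t(x)-S_s(x)\bigr),$$
with strict inequality wherever $S_s(x)\ne S_t(x)$. This also holds where $S_t(x)=0$.

The right-hand side has integral zero. So $L_t(s)\ge L_t(t)$, with equality only if $S_s=S_t$ a.e. In that case, Fourier transformation gives $\sum_je^{-\mathrm i\xi\cdot s_j}=\sum_je^{-\mathrm i\xi\cdot t_j}$ for small $\xi$, and hence, by analyticity, for all $\xi$. Thus $s$ is a permutation of $t$. All permutations are minimizers because $\Phi_c$ is symmetric. ∎

**Proposition 2 (main result).** *Let $d\ge2$. Consider a method and a finite-variance data model that have regular tails. The following are equivalent:*

1. *The method is unbiased for the model.*
2. *The method is exact for the model.*
3. *For some standard pair with $m<1+2/d$, the method is equivalent to the method of this pair, and there is a constant $C>0$ such that $P_c=CS^m$ a.e. for all $c$.*

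*In particular, this equivalence holds for every method and every model with light tails.*

**Proof of Proposition 2.** Statement 3 implies statement 2 by Proposition 1.

Assume statement 2. For a.e. $t$, the function $\Phi_c$ is differentiable at $J(x,t)$ for a.e. $x$. Since $\Phi_c$ is Lipschitz, we can differentiate $L_t$ under the integral at $s=t$. By (2), the gradient with respect to $s_i$ is $-2$ times the integral in (3). This gives statement 1.

It remains to derive statement 3 from statement 1. In Steps 1–5, we show that $W_c$ depends only on $J_1$. In Steps 6–8, we solve the resulting functional equation.

*Preliminaries.* Passing to an equivalent method, we may assume that $A(1)=1$ and $B(0)=B(1)=0$. Then $\Phi_1(J)=J$.

Fix $J_1,\dots,J_{c-1}$ and let $J_c\to\infty$. Taking $u_c=0$ shows that $\Phi_c\le\Phi_{c-1}$. So, for minimizers, $A(u_c)J_c$ stays bounded, and $u_c\to0$. Since $A(u_c)J_c\ge0$, every limit point of $(u_1,\dots,u_{c-1})$ is a minimizer for $c-1$ clusters, and
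$$\Phi_c(J_1,\dots,J_c)\to\Phi_{c-1}(J_1,\dots,J_{c-1}).\tag{5}$$

On the null set where the minimizer is not unique, let us define $W_c$ by using the largest minimizing value of $u_1$. We then have three properties.

- **(W1)** $0\le W_c(J)\le f_c(\min_jJ_j)$, and $W_c$ is symmetric in $J_2,\dots,J_c$.
- **(W2)** $W_c\to0$ as $J_1\to\infty$. For $c\ge2$ and a.e. $(J_1,\dots,J_{c-1})$, we have $W_c\to W_{c-1}$ as $J_c\to\infty$.
- **(W3)** $\int(x-t_1)W_c(J(x,t))\,dx=0$ for a.e. $t$.

Steps 1–5 use only these properties, finite variance, and regularity of the tails.

*Step 1: unbiasedness creates a gap in the spectrum.* Fix $c\ge3$. On $Y=(\mathbb R^d)^c$, define the vector-valued function
$$V(y)=y_1W_c(|y_1|^2,\dots,|y_c|^2).$$
Its Fourier transform $\widehat V$ is a tempered distribution. Let
$$\Omega=\{\xi\in Y:\xi_j\ne0\text{ for all }j\},\qquad \Gamma=\Bigl\{\xi\in\Omega:|\xi_k|<\sum_{j\ne k}|\xi_j|\text{ for all }k\Bigr\}.$$
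We show that $\widehat V=0$ on $\Gamma$, by a version of the Fourier slice argument from tomography.

By (W1),
$$\int|V(x-t_1,\dots,x-t_c)|\,dx\le \mathrm{const}\cdot\bigl(1+\max_j|t_j-t_1|\bigr).\tag{6}$$
So (W3) and Fubini's theorem give
$$\int_YV(y)\Psi(y)\,dy=0\tag{7}$$
whenever $\Psi$ is a Schwartz function of the differences $y_1-y_2,\dots,y_1-y_c$.

The group $G=O(d)^c$ acts on $Y$ by $Ry=(R_1y_1,\dots,R_cy_c)$, and $V(Ry)=R_1V(y)$. Let $E=\{\xi\in Y:\sum_j\xi_j=0\}$.

Take $\eta\in\Gamma$. The numbers $|\eta_j|$ are the side lengths of a non-degenerate planar polygon. Since $d\ge2$, we can write $\eta=R\xi$, where $R\in G$, $\xi\in E$, and the $\xi_j$ are not all parallel.

The map $G\times E\to Y$, $(R,\xi)\mapsto R\xi$, is a submersion at this point. Indeed, the image of its differential is $R(E+\prod_j\xi_j^\perp)$. A vector orthogonal to $E+\prod_j\xi_j^\perp$ has the form $(a,\dots,a)$ with $a$ parallel to every $\xi_j$, so $a=0$.

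A submersion is a projection in suitable coordinates. Hence every test function $g$ supported sufficiently near $\eta$ is the push-forward of a density $\varphi\in C_c^\infty(G\times E)$. Therefore
$$\widehat g(y)=\int_G\Psi_R(R^{-1}y)\,dR,\qquad\Psi_R(y)=\int_E\varphi(R,\xi)e^{-\mathrm i\xi\cdot y}\,d\xi .$$
The $\Psi_R$ are Schwartz functions of the differences $y_1-y_j$, uniformly in $R$. By (6) and (7),
$$\langle\widehat V,g\rangle=\int_YV\,\widehat g\,dy=\int_GR_1\int_YV(y)\Psi_R(y)\,dy\,dR=0 .$$

*Step 2: an estimate from the tails.* For $\xi,\zeta\in Y$, put
$$g_{\lambda,\xi,\zeta}(\eta)=\exp\bigl(\mathrm i\lambda\zeta\cdot\eta-\lambda|\eta-\xi|^2/2\bigr).$$
We claim that for all $\xi^0,\zeta^0\in\Omega$ there is $\delta>0$ such that
$$\langle\widehat V,g_{\lambda,\xi,\zeta}\rangle=O(e^{-\delta\lambda})\quad\text{as }\lambda\to\infty,\tag{8}$$
uniformly for $(\xi,\zeta)$ near $(\xi^0,\zeta^0)$.

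Computing the Fourier transform of the Gaussian and rescaling, we get
$$|\langle\widehat V,g_{\lambda,\xi,\zeta}\rangle|=(2\pi\lambda)^{dc/2}\Bigl|\int_YV(\lambda y)\,e^{\lambda(-\mathrm i\xi\cdot y-(y-\zeta)\cdot(y-\zeta)/2)}\,dy\Bigr| .$$
Let $D$ be a small ball around $\zeta^0$. Since $V$ grows at most linearly, the integral outside $D$ is exponentially small.

Inside $D$, we use Definition 4 with $J_j^0=|\zeta_j^0|^2$. With an exponentially small error, we can replace $V(\lambda y)$ by $\lambda y_1F_\lambda(y_1\cdot y_1,\dots,y_c\cdot y_c)$. With the dot product extended bilinearly, this function is holomorphic and $O(\lambda^{K+1})$ in a fixed complex neighborhood of $\overline D$.

Choose $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$ and $\chi=1$ near $\zeta^0$. By Cauchy's theorem, we can move the integration to the contour $y-\mathrm i\tau\chi(y)\xi$, $y\in D$, for a small fixed $\tau\in(0,1]$. On this contour, the real part of the exponent, divided by $\lambda$, is
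$$-\tau\chi|\xi|^2+\tfrac12\tau^2\chi^2|\xi|^2-\tfrac12|y-\zeta|^2\ \le\ -\tfrac12\tau\chi|\xi|^2-\tfrac12|y-\zeta|^2 .$$
The first term on the right is bounded away from zero for $y$ near $\zeta^0$, and the second is bounded away from zero elsewhere. This proves (8).

*Step 3: the gap is all of $\Omega$.* We use the following known fact.

> Let $T$ be a tempered distribution, and let $\theta$ be a real-valued real-analytic function near $\xi^0\in\operatorname{supp}T$, with $\nabla\theta(\xi^0)\ne0$. Suppose that the restriction of $\theta$ to $\operatorname{supp}T$ has a local minimum at $\xi^0$. Put $\zeta^0=\nabla\theta(\xi^0)/|\nabla\theta(\xi^0)|$. Then there is no $\delta>0$ such that $\langle T,g_{\lambda,\xi,\zeta}\rangle=O(e^{-\delta\lambda})$ uniformly near $(\xi^0,\zeta^0)$.

Indeed, $(\xi^0,\pm\zeta^0)$ belong to the analytic wave front set of $T$ by [6, Theorem 8.5.6]. Such exponential decay characterizes the complement of that set [6, Section 9.6]. (Cutting $T$ off outside a neighborhood of $\xi^0$ changes the pairing by an exponentially small amount.) The use of analytic wave front sets to prove support theorems for integral transforms follows Boman and Quinto [3].

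The set $\Omega\setminus\Gamma$ is the union of the sets
$$Z_k=\Bigl\{\xi\in\Omega:|\xi_k|\ge\sum_{j\ne k}|\xi_j|\Bigr\}.$$
These sets are closed in $\Omega$, and they are pairwise disjoint because $c\ge3$.

Suppose that the support of a component $T$ of $\widehat V$ meets $Z_k$. Consider
$$\theta(\xi)=|\xi_k|-\sum_{j\ne k}\log|\xi_j|,$$
which is real-analytic on $\Omega$. On $Z_k$ we have $\theta\ge|\xi_k|-(c-1)\log|\xi_k|$. So an upper bound on $\theta$ bounds all the $|\xi_j|$ from above, and then also away from zero. Thus the sublevel sets of $\theta$ in $Z_k$ are compact, and $\theta$ attains its minimum on $Z_k\cap\operatorname{supp}T$ at some point $\xi^0$.

By Step 1 and disjointness, this is a local minimum on all of $\operatorname{supp}T$. Each of the $c$ blocks of $\nabla\theta(\xi^0)$ is non-zero, so $\zeta^0\in\Omega$. The quoted fact now contradicts (8). Hence
$$\widehat V=0\quad\text{on }\Omega.\tag{9}$$

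*Step 4: only pair interactions remain.* By (9),
$$\int_YV(y)\,\varphi_1(y_1)\cdots\varphi_c(y_c)\,dy=0$$
whenever all $\widehat\varphi_j\in C_c^\infty(\mathbb R^d\setminus\{0\})$. Such functions are $L^1$-dense among the integrable functions with integral zero, since a bounded function that annihilates all of them is constant. As $W_c$ is bounded, the identity extends to all integrable $\varphi_2,\dots,\varphi_c$ with integral zero.

For $j\ge2$, take $\varphi_j(y)=\chi_j(y)-\chi_j(y-a_j)$ with $\chi_j\in C_c^\infty(\mathbb R^d)$. Send the $a_j$ to infinity one after another. By (W1), (W2), and dominated convergence,
$$\int_Yy_1\,\Delta_c(|y_1|^2,\dots,|y_c|^2)\,\varphi_1(y_1)\prod_{j\ge2}\chi_j(y_j)\,dy=0,$$
where
$$\Delta_c(J)=\sum_{I\subseteq\{2,\dots,c\}}(-1)^{c-1-|I|}\,W_{|I|+1}\bigl(J_1,(J_j)_{j\in I}\bigr).$$

So the function $y_1\mapsto y_1\int\Delta_c\prod_{j\ge2}\chi_j\,dy_2\cdots dy_c$ has Fourier transform supported at the origin, and it is a.e. a polynomial. It is odd, and it is $o(|y_1|)$ at infinity by (W2). Hence it is zero. Since the $\chi_j$ are arbitrary, $\Delta_c=0$ a.e.

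This holds for every $c\ge3$. By inclusion–exclusion, for all $c$ and a.e. $J$,
$$W_c(J)=w(J_1)+\sum_{j=2}^cv(J_1,J_j),\tag{10}$$
where $w=W_1$ and $v(a,b)=W_2(a,b)-w(a)$.

*Step 5: pair interactions vanish too.* First, $v\ge0$ a.e. Indeed, for a.e. $a$, formula (10) holds with $J_1=a$ for all $c$ and a.e. $(J_2,\dots,J_c)$. If $v(a,\cdot)<-\delta<0$ on a set of positive measure, then taking $J_2,\dots,J_c$ in this set gives $W_c<0$ for large $c$.

Thus $0\le v(a,b)\le f_2(\min(a,b))$ a.e. By (W2), $v(a,b)\to0$ as $b\to\infty$, for a.e. $a$. Since $\int y\,w(|y|^2)\,dy=0$, property (W3) with $c=2$ gives
$$\int_{\mathbb R^d}y\,v(|y|^2,|y-t|^2)\,dy=0\quad\text{for a.e. }t\in\mathbb R^d.\tag{11}$$

Let $\omega$ be the area of the unit sphere, and let $\mathbb B(x,r)$ be the ball with center $x$ and radius $r$. For $M>0$, define
$$X_M(t)=\omega^{-1}\bigl(|t|^{-d}-M^{-d}\bigr)\,t\quad\text{for }0<|t|<M,$$
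and $X_M(t)=0$ otherwise. This field is integrable. Its divergence is the unit mass at the origin minus the uniform probability density on $\mathbb B(0,M)$. So, for $|x|\ne r$, the flux of $y\mapsto X_M(y-x)$ through the sphere $|y|=r$ is $\mathbf 1_{|x|<r}-q_M(r,x)$, where
$$q_M(r,x)=\frac{\operatorname{vol}(\mathbb B(0,r)\cap\mathbb B(x,M))}{\operatorname{vol}\mathbb B(0,M)}.$$

Take the dot product of (11) with $X_M(t)$ and integrate over $t$. The double integral converges absolutely by (6), which also holds for $c=2$. Substituting $x=y-t$ and using polar coordinates for $y$, we obtain
$$\int_0^\infty\! r\!\int_{|x|<r}\!v(r^2,|x|^2)(1-q_M)\,dx\,dr=\int_0^\infty\! r\!\int_{|x|>r}\!v(r^2,|x|^2)\,q_M\,dx\,dr.\tag{12}$$

We have $0\le q_M\le\min(1,(r/M)^d)$ and $\int q_M\,dx=\operatorname{vol}\mathbb B(0,r)$. So the inner integral on the right is at most $f_2(r^2)\operatorname{vol}\mathbb B(0,r)$. It tends to zero as $M\to\infty$, because $v(r^2,|x|^2)\to0$ as $|x|\to\infty$. Finite variance gives $\int r^{d+1}f_2(r^2)\,dr<\infty$. By dominated convergence, the right-hand side of (12) tends to zero.

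By Fatou's lemma, $v(r^2,|x|^2)=0$ a.e. on $|x|<r$. Both sides of (12) therefore vanish for every $M$. Since $q_M>0$ when $M>|x|$, we also get $v=0$ a.e. on $|x|>r$.

So $W_c(J)=w(J_1)$ a.e. By symmetry, for all $c$ and $i$,
$$A(u_i(J))\,P_c(J)=w(J_i)\quad\text{for a.e. }J.\tag{13}$$
Steps 6–8 solve (13) without using finite variance or regular tails, except in the last sentence.

*Step 6: the objective function depends on a single sum.* Take $c=2$ and $J_1<J_2$. Swapping the optimal degrees cannot lower the objective, so $A(u_1)\ge A(u_2)$. By (13), $w(J_1)\ge w(J_2)$ for a.e. such pair. After a change on a null set, we may therefore assume that $w$ is non-increasing.

Let $J^*=\sup\{J:w(J)>0\}\in(0,\infty]$, and put
$$H(J)=\int_J^\infty w(a)\,da,\qquad z_0=H(0).$$
These integrals are finite because $w(|x|^2)$ is bounded and integrable on $\mathbb R^d$, with $d\ge2$. The function $H$ is a locally bi-Lipschitz map of $(0,J^*)$ onto $(0,z_0)$.

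On $(0,J^*)^c$, use the coordinates $z_i=H(J_i)$. There, (13) gives $P_c>0$ a.e., and (2) gives
$$\partial\Phi_c/\partial z_i=-A(u_i)/w(J_i)=-1/P_c\quad\text{a.e.}$$
This value does not depend on $i$. Since $\Phi_c$ is locally Lipschitz in $z$, it follows that $\Phi_c=\psi_c(z_1+\dots+z_c)$ for a locally Lipschitz function $\psi_c$ on $(0,cz_0)$.

Next, $\Phi_c\to\Phi_{c-1}$ as $z_c\to0$. For $J^*=\infty$, this is (5). For $J^*<\infty$, equations (2) and (13) give $\partial\Phi_c/\partial J_c=0$ a.e. in the region $J_1<J^*<J_c$. So $\Phi_c$ does not depend on $J_c\ge J^*$ there, and (5) applies again.

Thus all $\psi_c$ are restrictions of one function $\psi$ on $(0,\infty)$. The case $c=1$ gives
$$\psi(H(J))=J\quad\text{for }0<J<J^*.\tag{14}$$
Put $S=\sum_iz_i$, $Q=-\psi'$, and $\rho(z)=w(H^{-1}(z))$. Then $Q>0$ a.e., and for every $c$,
$$A(u_i)=Q(S)\rho(z_i)\quad\text{a.e. on }(0,z_0)^c.\tag{15}$$

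*Step 7: finding $A$.* We now meet two equations of Pexider type [1]. They hold only a.e., so we solve them by differentiating in the sense of distributions.

Extend $A^{-1}$ by setting $A^{-1}(a)=a$ for $a>1$, and put $U_S(z)=A^{-1}(Q(S)\rho(z))$. The degrees add up to 1. So, by Fubini's theorem, for a.e. $S$ and all $c$,
$$U_S(z_1)+\dots+U_S(z_{c-1})+U_S(S-z_1-\dots-z_{c-1})=1$$
a.e. on the open set where all $c$ arguments lie in $(0,z_0)$.

Take $c\ge3$ with $(c-1)z_0>S$. Each argument then ranges over the whole interval $(0,\min(S,z_0))$. Applying $\partial^2/\partial z_1\partial z_2$, we get $U_S''=0$ on this interval. So $U_S(z)=\alpha_1z+\alpha_0$ a.e. there, and $\alpha_1S+c\alpha_0=1$. This holds for all large $c$, so $\alpha_0=0$ and $\alpha_1=1/S$. Consequently, $u_i=z_i/S$ a.e., and
$$A(z/S)=Q(S)\rho(z)\quad\text{for a.e. }(z,S)\text{ with }0<z<\min(S,z_0).\tag{16}$$

Put $z=e^a$, $S=e^b$, and $\ell(\tau)=\log A(e^\tau)$. Then
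$$\ell(a-b)=\log Q(e^b)+\log\rho(e^a).$$
The functions $\ell$ and $\log\rho$ are locally bounded, so $\log Q$ is locally essentially bounded. Applying $\partial^2/\partial a\,\partial b$ gives $\ell''=0$ on $(-\infty,0)$. Since $A$ is continuous and strictly increasing with $A(1)=1$,
$$A(u)=u^m\quad\text{for some }m>0.$$

Equation (16) now reads $Q(S)S^m=z^m/\rho(z)$ a.e. on a connected open set. Both sides must equal one constant $\kappa>0$. Hence, a.e.,
$$\psi'(S)=-\kappa S^{-m},\qquad w=H^m/\kappa.\tag{17}$$

*Step 8: finding $B$ and the model.* By (14) and the definition of $\Phi_c$,
$$\sum_iB(u_i)=\psi(S)-\sum_iu_i^m\,\psi(u_iS)\quad\text{a.e.}\tag{18}$$

If $m\ne1$, then $\psi(S)=\kappa S^{1-m}/(m-1)-\beta$ for some $\beta$. The right-hand side of (18) is $\beta\sum_iu_i^m-\beta$. Equation (14) becomes
$$H(J)^{1-m}=(m-1)(J+\beta)/\kappa .$$
Letting $J\to0$, we see that $\beta$ is non-zero and has the sign of $m-1$. Put $\gamma=|\beta|$. Since $H(J)\to0$ as $J\to J^*$, we have $J^*=\infty$ for $m>1$ and $J^*=\gamma$ for $m<1$.

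If $m=1$, put $\gamma=\kappa$. Then (14) and (17) give $\psi(S)=-\gamma\log(S/z_0)$, $H(J)=z_0e^{-J/\gamma}$, and $J^*=\infty$. The right-hand side of (18) is $\gamma\sum_iu_i\log u_i$.

In all cases, $H$ is a positive multiple of the function $h$ in Definition 5. Let $b$ be the difference between $B$ and the corresponding entry of the table. By (18) with $c=3$, the sum $b(u_1)+b(u_2)+b(1-u_1-u_2)$ is a.e. constant on the simplex. Taking the mixed derivative gives $b''=0$. So $b$ is affine, and the method is equivalent to that of a standard pair.

Finally, we find $P_c$. Where $\sum_jH(J_j)>0$, Proposition 1 gives $u_i=H(J_i)/\sum_jH(J_j)$. Then (13) and (17) give $P_c=(\sum_jH(J_j))^m/\kappa$ a.e. Where this sum is zero, (13) gives $P_c=0$ a.e., since some $A(u_i)$ is positive. Finite variance now forces $m<1+2/d$, as in Proposition 1. ∎

*Comment: what this means for familiar methods.* The table contains neither k-means, nor quadratic regularization, nor any method with $B=0$. It also does not contain $(u^m,\gamma u\log u)$ for $m\ne1$. Each of these methods is therefore biased for *every* light-tailed data model: for some $c$, equation (3) fails on a set of centers of positive measure. Classical fuzzy c-means is among them, although it is the limit of the first row as $\gamma\to0$.

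*Comment: ordinary mixtures.* For positive $h_1$ and $h_2$, the equality $(h_1+h_2)^m=h_1^m+h_2^m$ holds only when $m=1$. So, under the hypotheses of Proposition 2, an equal-weight mixture admits an unbiased method only if its components are Gaussian. That method is then the entropy method.

**Two variants without regular tails.** Regularity of the tails served only to enlarge the gap from $\Gamma$ to $\Omega$. There are two natural settings in which we need not assume it.

**Proposition 3.** *Let $d\ge2$, and consider any method and any data model.*

*(a) Clusters of different known widths. Suppose that the model has finite variance. Use $J_i=|x-t_i|^2/\sigma_i^2$ in both the method and the model. Then (3) holds for all $c$, all $\sigma_1,\dots,\sigma_c>0$, a.e. $t$, and all $i$ if and only if statement 3 of Proposition 2 holds.*

*(b) Damping of remote objects. Fix $\varepsilon>0$, and multiply the weights $A(u_i)$ in (1) and (3) by $e^{-\varepsilon|x-t_i|}$. Then (3) holds for all $c$, a.e. $t$, and all $i$ if and only if statement 3 of Proposition 2 holds with $m<1+2/d$ replaced by $(d-2)m<d$.*

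**Proof of Proposition 3.** In both parts, the "if" direction follows from (4), since the integrand in (3) is then an integrable odd function of $x-t_i$. We prove the "only if" directions.

(a) Let $c\ge3$. Step 1 applies to the function $V(y_1/\sigma_1,\dots,y_c/\sigma_c)$. It shows that $\widehat V$ vanishes near $(\sigma_1\xi_1,\dots,\sigma_c\xi_c)$ for every $\xi\in\Gamma$. Each point of $\Omega$ has this form with all $|\xi_j|=1$, and such a $\xi$ belongs to $\Gamma$. This proves (9) without Steps 2 and 3. Steps 4–8 then apply with all $\sigma_j=1$.

(b) The functions $e^{-\varepsilon\sqrt{J_1}}W_c(J)$ satisfy (W1)–(W3), with the bounding functions $f_c(0)e^{-\varepsilon\sqrt J}$. These bounds give both finite variance and regular tails. So Steps 1–5 apply to the damped functions. Canceling the positive factor $e^{-\varepsilon\sqrt{J_1}}$ gives (13), and Steps 6–8 give a standard pair. Integrability of $P_1(|x|^2)$ gives $(d-2)m<d$. ∎

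*Comment.* Part (b) includes the customary exponent $m=2$ for $d=2$ and $d=3$.

*Comment: scope.* Our proofs use $d\ge2$ and all numbers of clusters. We leave open the case of equal widths and the undamped update when the tails are not regular. We also make no claim about which method has the smallest error on data for which every method is biased.

In each of the settings covered, every method that can be unbiased is equivalent to one on the list in [10]. The normalization-invariance postulated there is thus a consequence of requiring the correct answer.
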